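\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Graph}{\mathcal{G}}
\newcommand{\priv}{\mathit{priv}}
\newcommand{\pub}{\mathit{pub}}
\newcommand{\dur}{\mathit{dur}}
\newcommand{\FE}{\mathit{FE}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}

\title{Final-energy opacity in discrete multi-energy timed automata\\
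with at most one decrementable variable:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system may reveal a secret through its running time and its energy levels
when it stops. Andr\'e and Bakiri formalised this as opacity of guarded
multi-energy timed automata. For models whose energy changes only along edges,
they proved decidability when no variable is ever decremented, and when there
is a single variable. Their proofs end with an appeal to complexity results on
Parikh images. We give a short proof that assumes only textbook facts on clock
regions and finite automata: suitably written in binary, the possible
observations are recognised by an automaton that adds with carries. This places
existential, weak and full opacity in \cc{2EXPSPACE}, with or without
observation of the running time, whenever energy changes only along edges and
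at most one variable can be decremented.

\medskip
\noindent\textbf{Keywords:} opacity, timed automata, energy variables, Parikh images
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} describe systems whose behaviour depends on
real-valued clocks. Many such systems also store and spend resources. To model
them, Andr\'e and Bakiri~\cite{AB26} introduced \emph{guarded multi-energy timed
automata} (guarded METAs), which have several energy variables that can be
updated and compared with constants. A guarded META is \emph{discrete} if these
variables change only along edges; time itself remains dense.

\paragraph{Opacity}
A system is opaque when what an attacker sees of a run does not betray a secret.
For timed automata, opacity is undecidable if the attacker sees some of the
actions with their dates~\cite{Cas09}. It becomes decidable if the attacker sees
only the execution time~\cite{ALMS22,ALLMS23}, and the weak and full variants
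are then \cc{coNEXPTIME}-complete~\cite{DL26}.

The main results of~\cite{AB26} concern discrete models and an attacker who sees
the final energies, possibly together with the execution time. First, if no
variable is ever decremented, opacity is in \cc{2EXPSPACE} without energy guards
and in \cc{3EXPSPACE} with them \cite[Theorems~1 and~2]{AB26}. Second, it is
decidable for a single variable with arbitrary updates
\cite[Theorems~3 and~4]{AB26}.

The proofs split updates into unit steps with an auxiliary clock, turn these
steps into letters, and build finite or pushdown automata over regions. The
Parikh images of these automata are then compared using results of Kopczy\'nski
and To~\cite{KT10}. Much of the work lies in this last step: already for finite
automata, the underlying normal form is obtained from Carath\'eodory's theorem
and bounds on solutions of integer programs~\cite{To10}. Moreover, the bounds
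quoted from~\cite{KT10} are for a fixed alphabet, while the alphabet here grows
with the number of variables. For arbitrary alphabets, inclusion of Parikh
images is \cc{coNEXPTIME}-complete~\cite{Huy85,HH16}.

\paragraph{Contributions}
We prove all four theorems by one argument, which includes the comparison step.
Updates are kept as vector weights on a region graph, so they are neither split
nor relabelled. The geometry is replaced by an observation on parity:
\begin{quote}
a sum of vectors from a set $P$ is a sum of \emph{distinct} vectors from $P$,
plus twice a sum of vectors from $P$.
\end{quote}
Such sums can therefore be checked bit by bit with a bounded carry, and opacity
becomes a comparison of two ordinary regular languages. We obtain
\cc{2EXPSPACE} for all discrete guarded METAs in which at most one variable can
be decremented. This class contains both classes above. The number of variables
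is part of the input, and constants are in binary.

The ingredients are classical, and our contribution is to show that they
suffice. A clock that ticks every time unit, a flag for the secret, the capping
of energies and the treatment of a decrementable variable as a stack all appear
in~\cite{AB26}, which builds on~\cite{ADL24,AAL24}. Lemma~\ref{lem:pumps} is the
usual pumping proof of Parikh's theorem~\cite{Par66,Gol77}; see
\cite[Lemma~4.2]{To10} for finite automata. Lemma~\ref{lem:carry} adapts the
automata for linear equations of B\"uchi~\cite{Buc60} and of Boudet and
Comon~\cite{BC96}. We prove both lemmas in full.

\paragraph{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:opacity} recall the model and the
problems. Section~\ref{sec:generic} proves three lemmas, from which
Section~\ref{sec:main} derives the theorems. Section~\ref{sec:conclusion}
compares the bounds.

\section{Preliminaries}\label{sec:prelim}

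Integers are written in binary, and \emph{exponential} means $2^{n^{O(1)}}$ for
inputs of size~$n$. For $P\subseteq\Z^d$, we write $P^*$ for the set of finite
sums of elements of $P$, repetitions allowed, and $\Sigma(P)$ for the set of
finite sums of distinct elements of $P$. Both contain the empty sum~$0$.

\subsection{Discrete guarded multi-energy timed automata}

Let $\X$ be a finite set of clocks and let $\eta_1,\dots,\eta_m$ be energy
variables. A \emph{constraint} is a conjunction of inequalities $y\bowtie c$,
where $y$ is a clock or an energy variable,
${\bowtie}\in\{<,\le,\ge,>\}$ and $c\in\Z$.

\begin{definition}[\cite{AB26}]
A \emph{discrete guarded META} $\A$ over these clocks and variables has a finite
set $L$ of locations, an initial location $\ell_0$, disjoint sets of
\emph{private} and \emph{final} locations, a constraint $I(\ell)$ (the
invariant) for each $\ell\in L$, and finitely many edges $(\ell,g,R,U,\ell')$.
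Here $\ell$ is a non-final location, $g$ is a constraint (the guard),
$R\subseteq\X$, $U\in\Z^m$ and $\ell'\in L$.
\end{definition}

We omit actions and location labels, which play no role in the problems below,
and energy rates, which are zero in a discrete model.

\begin{definition}[Semantics]
A \emph{state} is a triple $(\ell,w,v)\in L\times\R_{\ge0}^{\X}\times\N^m$ such
that $(w,v)$ satisfies $I(\ell)$. A delay $t\ge0$ leads from it to
$(\ell,w+t,v)$. An edge $(\ell,g,R,U,\ell')$ whose guard holds at $(w,v)$ leads
to $(\ell',[w]_R,v+U)$, where $[w]_R$ is $w$ with the clocks of $R$ set to~$0$.
Either move is allowed only if its result is a state. A \emph{run} starts in
$(\ell_0,0,0)$, assumed to be a state, and performs finitely many steps, each
made of a delay followed by an edge. We write $\dur(\rho)$ for the sum of the
delays of a run $\rho$, and $\FE(\rho)$ for its last energy vector.
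\end{definition}

In particular, energies never become negative. Invariants are convex, so they
hold throughout each delay.

\subsubsection*{Subclasses}
A variable $\eta_i$ is \emph{decrementable} if $U_i<0$ on some edge. The model
is \emph{positive} if no variable is decrementable, and is a guarded
\emph{energy timed automaton} (ETA) if $m=1$. The word ``guarded'' is dropped
when constraints mention only clocks.

\subsection{Regions and finite automata}

We use two textbook facts. The first is the region construction~\cite{AD94}.
Given a finite set of clocks and an integer $M\ge1$, there is an equivalence
$\simeq$ on clock valuations with exponentially many classes, called
\emph{regions}, such that whenever $w\simeq w'$:
\begin{itemize}
\item[(R1)] $w$ and $w'$ satisfy the same inequalities $y\bowtie c$ with
$|c|\le M$, and $[w]_R\simeq[w']_R$ for all $R$;
\item[(R2)] for every $t\ge0$ there is $t'\ge0$ with $w+t\simeq w'+t'$.
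\end{itemize}
The regions, the inequalities they satisfy, and their successors under resets
and delays can be computed in exponential time.

The second fact is that inclusion and disjointness of the languages of two
non-deterministic finite automata (NFAs) are decidable in polynomial space.

\section{Opacity in discrete guarded METAs}\label{sec:opacity}

A run that ends in a final location is \emph{private} if it visits a private
location, and \emph{public} otherwise. Fix
$\sigma\in\{\text{EN},\text{ET-EN}\}$. The \emph{observation} of a run $\rho$ is
$\FE(\rho)$ if $\sigma=\text{EN}$, and $(\dur(\rho),\FE(\rho))$ if
$\sigma=\text{ET-EN}$. Let $O_\priv$ and $O_\pub$ be the sets of observations of
private and of public runs.

\begin{definition}[\cite{AB26}]\label{def:opacity}
$\A$ is \emph{$\exists$-$\sigma$-opaque} if $O_\priv\cap O_\pub\ne\emptyset$,
\emph{weakly $\sigma$-opaque} if $O_\priv\subseteq O_\pub$, and
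\emph{fully $\sigma$-opaque} if $O_\priv=O_\pub$.
\end{definition}

Each $\delta\in\{\exists,\text{weak},\text{full}\}$ thus gives a decision problem.

\begin{center}
\fbox{\begin{minipage}{.85\linewidth}
\textbf{$\delta$-$\sigma$-opacity problem:}\\
\textsc{Input}: a discrete guarded META $\A$\\
\textsc{Problem}: decide whether $\A$ is $\delta$-$\sigma$-opaque.
\end{minipage}}
\end{center}

\begin{example}\label{ex:model}
Take one variable and no constraints. From $\ell_0$, one edge leads to a private
location with self-loops $+2$ and $+3$, and another to a non-private location
with a self-loop $+1$. Both locations have an edge to a final location, and only
the loops change the energy. For $\sigma=\text{EN}$ we get
$O_\priv=\{2,3\}^*=\N\setminus\{1\}$ and $O_\pub=\N$. The model is weakly but
not fully EN-opaque.
\end{example}

\section{Generic ingredients}\label{sec:generic}

\subsection{From runs to weighted walks}

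Let $M\ge1$ bound the absolute values of all constants and updates of $\A$. Put
\[
\code{t}=\lfloor t\rfloor+\lceil t\rceil .
\]
This assigns the numbers $0,1,2,3,\dots$ to the intervals
$\{0\},(0,1),\{1\},(1,2),\dots$, and $\code{t+1}=\code{t}+2$. We add a clock
$z$, which will hold the fractional part of the elapsed time.

We define a graph $\Graph$, in general infinite, with arc weights in $\Z^{1+m}$.
Its vertices are the tuples $(\ell,r,v,\beta)$ in which $r$ is a region over
$\X\cup\{z\}$ satisfying $z<1$, $v\in\N^m$, $(r,v)$ satisfies $I(\ell)$, and
$\beta\in\{\priv,\pub\}$ is a flag. For each $w\in r$, the moves allowed in the
state $(\ell,w,v)$ give the following arcs.
\begin{enumerate}
\item If $\ell$ is not final, a delay $t$ with $w(z)+t\le1$ gives an arc of
weight $\bigl(\code{w(z)+t}-\code{w(z)},\,0\bigr)$ to $(\ell,r',v,\beta)$. Here
$r'$ is the region of $w+t$, with $z$ reset if it has reached~$1$.
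\item An edge $(\ell,g,R,U,\ell')$ gives an arc of weight $(0,U)$ to
$(\ell',r',v+U,\beta')$. Here $r'$ is the region of $[w]_R$, and $\beta'$ is
$\priv$ if $\ell'$ is private and $\beta$ otherwise.
\end{enumerate}
If $\sigma=\text{EN}$, we set the first coordinate of every weight to~$0$.

The initial vertex has location $\ell_0$, all clocks and energies zero, and flag
$\priv$ exactly if $\ell_0$ is private. A \emph{$\beta$-target} is a vertex with
a final location and flag $\beta$. Let $S_\beta$ be the set of total weights of
walks from the initial vertex to a $\beta$-target.

\begin{lemma}\label{lem:walks}
The sets $S_\priv$ and $S_\pub$ lie in $\N^{1+m}$, and they may replace
$O_\priv$ and $O_\pub$ in Definition~\ref{def:opacity}.
\end{lemma}

\begin{proof}
Let $\sigma=\text{ET-EN}$. Cutting the delays of a run $\rho$ at integer dates
gives a walk, whose weights telescope to $(\code{\dur(\rho)},\FE(\rho))$.
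Conversely, by (R1) and (R2), an arc given by one $w\in r$ is given by every
$w\in r$. Its weight is the same, since the regions of $w$ and $w+t$ determine
how $z$ compares with $0$ and $1$. A walk to a target can thus be followed move
by move from the initial state. It does not end with a delay, so grouping the
delays before each edge gives a run. The flag records whether this run is
private. Hence
\[
S_\beta=\{(\code{t},v) : (t,v)\in O_\beta\}.
\]
For $\sigma=\text{EN}$ the same argument gives $S_\beta=\{0\}\times O_\beta$,
which settles that case.

It remains to see that replacing $t$ by $\code{t}$ loses nothing. Let $\rho$ be
a run of duration $t$, and let $\code{t'}=\code{t}$. Choose an increasing
bijection $\theta$ of $\R$ with $\theta(0)=0$, $\theta(t)=t'$ and
$\theta(s+1)=\theta(s)+1$ for all $s$. (On $[0,1]$, take a piecewise linear
bijection sending the fractional part of $t$ to that of $t'$.) Move each edge of
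$\rho$ from its date $s$ to the date $\theta(s)$. Every clock value is a
difference $s-s_0$ of two dates, and it becomes $\theta(s)-\theta(s_0)$. These
two numbers compare alike with every integer $c$, because
$\theta(s_0+c)=\theta(s_0)+c$. Energies do not depend on dates, so we obtain a
run with the same edges and duration $t'$.

Thus $O_\beta$ is the full preimage of $S_\beta$ under the map
$(t,v)\mapsto(\code{t},v)$, which is onto $\N^{1+m}$. An inclusion or
disjointness therefore holds for the sets $O_\beta$ exactly when it holds for
the sets $S_\beta$.
\end{proof}

\subsection{Comparing sets of weights}

To handle a decrementable variable with the same lemmas, we work with trees, of
which walks are a special case.

\begin{definition}
A \emph{weighted grammar} $G$ has finitely many nonterminals, one of them
initial, and finitely many rules $X\to u\,Y_1\cdots Y_k$ with $u\in\Z^d$ and
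$0\le k\le2$. A \emph{derivation} is a finite tree in which each node carries a
rule $X\to u\,Y_1\cdots Y_k$, is labelled $X$, and has children labelled
$Y_1,\dots,Y_k$. Its weight $\wt$ is the sum of the vectors $u$ over its nodes.
It is \emph{complete} if its root label is initial. We write $S(G)$ for the set
of weights of complete derivations.
\end{definition}

A \emph{pump at $X$} is like a derivation with root label $X$, except that one
leaf labelled $X$, the \emph{hole}, carries no rule. Let $N$ be the number of
nonterminals. Call a derivation or a pump \emph{small} if each of its branches
has at most $N^2+1$ nodes. For a derivation $T$, let $P_T$ be the set of weights
of all small pumps at labels that occur in $T$.

\begin{lemma}\label{lem:pumps}
$S(G)$ is the union of the sets $\wt(T)+P_T^*$ over the small complete
derivations $T$.
\end{lemma}

\begin{proof}
A pump at $X$ can be inserted at any node labelled $X$, and no label is lost by
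doing so. Hence each of these sets lies in $S(G)$.

Conversely, take a complete derivation that is not small. It has a subtree whose
longest branch has exactly $N^2+1$ nodes. Some label $X$ occurs $N+1$ times on
this branch. Consecutive occurrences delimit $N$ small pumps, which are disjoint
if holes are not counted. For each label other than $X$ in the whole derivation,
mark one node with that label. There are fewer than $N$ marks, so one of the
pumps has none. Cutting it out gives a smaller complete derivation with the same
set of labels. Repeat until the derivation $T$ is small. The set of labels has
never changed, so every pump removed has its weight in $P_T$.
\end{proof}

The \emph{value} of a word $a_0a_1\cdots a_{k-1}$ over the alphabet $\{0,1\}^d$
is $\sum_j2^ja_j\in\N^d$.

\begin{lemma}\label{lem:carry}
Let $B\ge1$ and $C=B(B+1)^d$. Given $b_i\in\{0,\dots,B\}^d$ and
$P_i\subseteq\{0,\dots,B\}^d$ for $1\le i\le n$, one can build, in time
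polynomial in $n$ and $(C+1)^d$, an NFA that accepts exactly the words with
value in $\bigcup_i(b_i+P_i^*)$.
\end{lemma}

\begin{proof}
The states are the pairs $(i,c)$, where $c\in\{0,\dots,C\}^d$ is a \emph{carry}.
The states $(i,b_i)$ are initial and the states $(i,0)$ are accepting. The
transitions are
\[
(i,c)\xrightarrow{\;a\;}(i,c')\qquad\text{whenever}\qquad
c+p=a+2c'\ \text{ for some }p\in\Sigma(P_i).
\]
The set $\Sigma(P_i)$ lies in $\{0,\dots,C\}^d$, and is computed within the time
bound by adding the elements of $P_i$ one at a time. Note that an integer vector
$c'$ solving the displayed equation is always a carry, since the entries of
$c+p-a$ lie between $-1$ and $2C$.

We show by induction on its length that a word is accepted from $(i,c)$ if and
only if its value is in $c+P_i^*$. For the empty word, $0\in c+P_i^*$ holds if
and only if $c=0$, as all vectors are non-negative. Any other word has value
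$a+2x$, where $a$ is its first letter and $x$ is the value of the rest. Dividing
multiplicities by $2$ with remainder gives
\[
P_i^*=\{p+2y : p\in\Sigma(P_i),\ y\in P_i^*\}.
\]
So $a+2x\in c+P_i^*$ if and only if $c+p=a+2(x-y)$ for some such $p$ and $y$.
With $c'=x-y$, this says that there is a transition
$(i,c)\xrightarrow{a}(i,c')$ with $x\in c'+P_i^*$. The induction hypothesis
applies to the rest of the word.
\end{proof}

\begin{example}
For the set $\{2,3\}^*$ of Example~\ref{ex:model}, the sums of distinct elements
are $0,2,3,5$. The word $111$ is accepted with carries $0\to1\to1\to0$ by adding
$3$, then $2$, then $0$. This spells out $7=1\cdot3+2\cdot2+4\cdot0$. The word
$1$ leads only to the carries $1$ and $2$, and is rejected.
\end{example}

The two lemmas give the following weak form of Huynh's upper
bound~\cite{Huy85}, which is all we need.

\begin{proposition}\label{prop:compare}
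For weighted grammars $G,G'$ with $S(G),S(G')\subseteq\N^d$, inclusion and
disjointness of $S(G)$ and $S(G')$ are decidable in exponential space.
\end{proposition}

\begin{proof}
Let $W\ge1$ bound the absolute values of the entries in the rules of $G$. Small
derivations and pumps have fewer than $2^{N^2+1}$ nodes. They can thus be
enumerated one at a time in exponential space, and the entries of their weights
are at most $B=2^{N^2+1}W$. In Lemma~\ref{lem:pumps}, $\wt(T)$ and all
$p\in P_T$ are non-negative, because $\wt(T)+kp\in S(G)\subseteq\N^d$ for every
$k\in\N$. As $P_T$ depends only on the set of labels of $T$, there are at most
$2^N(B+1)^d$ distinct pairs $(\wt(T),P_T)$.

List these pairs and apply Lemma~\ref{lem:carry}. Since $\log B$ is polynomial
and $(C+1)^d\le(B+1)^{d(d+1)}$, we get an NFA of exponential size for the words
with value in $S(G)$. Do the same for $G'$. Every vector of $\N^d$ is the value
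of a word, so it suffices to compare the two languages, in space polynomial in
the NFAs.
\end{proof}

\section{Deciding opacity for discrete METAs}\label{sec:main}

Some restriction on decrements is necessary: with guards and two decrementable
variables, all the problems are undecidable \cite[Proposition~2]{AB26}.

\subsection{(ET-)EN-opacity in discrete positive guarded METAs}

\begin{theorem}\label{thm:positive}
For discrete positive guarded METAs, $\delta$-$\sigma$-opacity is in
\cc{2EXPSPACE} for all $\delta\in\{\exists,\mathrm{weak},\mathrm{full}\}$ and
$\sigma\in\{\textup{EN},\textup{ET-EN}\}$.
\end{theorem}

\begin{proof}
Let $K=2M+1$. If $v_i\ge K$, then $v_i$ and $v_i+U_i$ both exceed $M$, for every
update $U$. Therefore:
\begin{itemize}
\item[($*$)] all values $v_i\ge K$ satisfy the same invariants and allow the
same moves.
\end{itemize}
Now \emph{cap} each variable: replace $v_i$ by $\min(v_i,K)$ in the vertices of
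$\Graph$, and leave the weights as they are. A variable that is not
decrementable stays at least $K$ once it gets there. So by ($*$), every walk of
the capped graph from the initial vertex lifts to $\Graph$ with the same
weights, and the sets $S_\beta$ are unchanged.

The capped graph has at most $2|L|(K+1)^m$ vertices per region, and is computed
in exponential time. Read it as a grammar $G_\beta$: the nonterminals are the
vertices, the initial one being the initial vertex, with a rule $p\to u\,q$ for
each arc of weight $u$ from $p$ to $q$, and a rule $p\to0$ for each
$\beta$-target $p$. Then $S(G_\beta)=S_\beta$. By Lemma~\ref{lem:walks}, it
suffices to apply Proposition~\ref{prop:compare} to $G_\priv$ and $G_\pub$,
which takes doubly exponential space.
\end{proof}

\begin{remark}\label{rem:expspace}
An argument of Eisenbrand and Shmonin~\cite{ES06}, not used elsewhere in this
paper, lowers the bound of Theorem~\ref{thm:positive} to \cc{EXPSPACE}. The
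derivations and pumps above are paths, so we may take $B=(N^2+1)W$, which is
exponential in the size of $\A$. Given $x\in P_T^*$, write
$x=\sum n_pp$ over $p\in P_T\setminus\{0\}$, with $(n_p)$ lexicographically
largest, and let $P'=\{p:n_p>0\}$. Distinct subsets of $P'$ have distinct sums.
Otherwise we could trade either subset for the other, and one of the two trades
would increase $(n_p)$. Hence $2^{|P'|}\le(C+1)^d$, so $|P'|$ is polynomial in
the size of $\A$. We may thus replace each pair $(\wt(T),P_T)$ by the pairs
$(\wt(T),P')$ with $P'\subseteq P_T$ obeying this bound. There are only
exponentially many such pairs in all, and they are listed in exponential space,
one $T$ at a time. Lemma~\ref{lem:carry} then gives NFAs of exponential size.
\end{remark}

\subsection{(ET-)EN-opacity with one decrementable variable}

Only the grammar changes in this case, which includes all discrete guarded ETAs.

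\begin{theorem}\label{thm:one}
For discrete guarded METAs with at most one decrementable variable,
$\delta$-$\sigma$-opacity is in \cc{2EXPSPACE} for all
$\delta\in\{\exists,\mathrm{weak},\mathrm{full}\}$ and
$\sigma\in\{\textup{EN},\textup{ET-EN}\}$.
\end{theorem}

\begin{proof}
Say that $\eta_1$ is the decrementable variable, and cap the others as before.
Write $v_1=Kh+j$ with $0\le j<K$. A vertex becomes a pair $(q,h)$, where
$h\in\N$ is its \emph{level} and $q$ collects $j$ and all other components. There
are exponentially many values of $q$; let $(q_0,0)$ be the initial vertex. Fix
$\beta$ and add a new value $\bot$, with arcs of weight $0$ from each
$\beta$-target $(q,h)$ to $(\bot,h)$, and from each $(\bot,h+1)$ to $(\bot,h)$.
Then $S_\beta$ is the set of weights of walks from $(q_0,0)$ to $(\bot,0)$.

An arc changes the level by at most one, since $M<K$. Property ($*$) did not use
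the signs of the updates, so the arcs leaving any level $h\ge1$ are those
leaving level $1$, shifted by $h-1$. We can therefore follow the usual
translation of a stack into a grammar~\cite{HU79}. For $h\in\{0,1\}$, take
nonterminals $X^h_{p,q}$ and the rules
\begin{align*}
X^h_{p,p}&\to0,\\
X^h_{p,q}&\to u\;X^h_{p',q}
 &&\text{for each arc }(p,h)\xrightarrow{u}(p',h),\\
X^h_{p,q}&\to(u+u')\;X^1_{p',p''}\,X^h_{q',q}
 &&\text{for all arcs }(p,h)\xrightarrow{u}(p',h+1),\
 (p'',h+1)\xrightarrow{u'}(q',h).
\end{align*}
The derivations with root label $X^h_{p,q}$ have exactly the weights of the
walks from $(p,h)$ to $(q,h)$ that never go below level $h$. Indeed, such a walk
is empty, or begins with an arc within level $h$, or begins by going up. In the
last case, cut it at its first return to level $h$, and shift the part above
level $h$ so that it starts at level $1$. Induction on length gives a
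derivation. Conversely, each rule assembles such walks into such a walk.

With $X^0_{q_0,\bot}$ initial, we get a grammar $G_\beta$ with
$S(G_\beta)=S_\beta$. It involves only the levels $0$, $1$ and $2$, so it is
computed in exponential time. Lemma~\ref{lem:walks} and
Proposition~\ref{prop:compare} conclude as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Regions, the removal of pumps and binary addition are enough to decide EN- and
ET-EN-opacity for discrete guarded METAs with at most one decrementable
variable. Table~\ref{tab:summary} sets the resulting bounds beside those
of~\cite{AB26}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Discrete models} & \textbf{In \cite{AB26}} & \textbf{Here}\\
\hline
Positive METAs & \cc{2EXPSPACE} (Thms.~1, 2)
 & \cc{2EXPSPACE}$^\dagger$ (Thm.~\ref{thm:positive})\\
Positive guarded METAs & \cc{3EXPSPACE} (Thms.~1, 2)
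 & \cc{2EXPSPACE}$^\dagger$ (Thm.~\ref{thm:positive})\\
(Guarded) ETAs & decidable (Thms.~3, 4)
 & \cc{2EXPSPACE} (Thm.~\ref{thm:one})\\
Guarded, one decrementable variable & not considered
 & \cc{2EXPSPACE} (Thm.~\ref{thm:one})\\
\hline
\end{tabular}
\caption{Upper bounds for $\exists$, weak and full (ET-)EN-opacity
($^\dagger$\cc{EXPSPACE} by Remark~\ref{rem:expspace})}
\label{tab:summary}
\end{table}

We do not claim that these bounds are tight. We have also not treated the other
settings of~\cite{AB26}, in which the attacker reads the energy at every time
unit or the energy evolves continuously.

\begin{thebibliography}{ALMS22}\small

\bibitem[AAL24]{AAL24}
\'E. Andr\'e, J. Arcile and E. Lefaucheux.
Execution-time opacity problems in one-clock parametric timed automata.
arXiv:2410.01659, 2024.

\bibitem[AB26]{AB26}
\'E. Andr\'e and L. Bakiri.
Opacity problems in multi-energy timed automata.
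In \emph{SAC}, 2026. Numbering follows the extended version, arXiv:2512.04950.

\bibitem[AD94]{AD94}
R. Alur and D. L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem[ADL24]{ADL24}
\'E. Andr\'e, S. D\'epernet and E. Lefaucheux.
The bright side of timed opacity.
arXiv:2408.12240, 2024.

\bibitem[ALL$^+$23]{ALLMS23}
\'E. Andr\'e, E. Lefaucheux, D. Lime, D. Marinho and J. Sun.
Configuring timing parameters to ensure execution-time opacity in timed automata.
arXiv:2310.20392, 2023.

\bibitem[ALMS22]{ALMS22}
\'E. Andr\'e, D. Lime, D. Marinho and J. Sun.
Guaranteeing timed opacity using parametric timed model checking.
arXiv:2206.05438, 2022.

\bibitem[BC96]{BC96}
A. Boudet and H. Comon.
Diophantine equations, Presburger arithmetic and finite automata.
In \emph{CAAP}, LNCS 1059, pages 30--43, 1996.

\bibitem[B\"uc60]{Buc60}
J. R. B\"uchi.
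Weak second-order arithmetic and finite automata.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik},
6:66--92, 1960.

\bibitem[Cas09]{Cas09}
F. Cassez.
The dark side of timed opacity.
In \emph{ISA}, LNCS 5576, pages 21--30, 2009.

\bibitem[DL26]{DL26}
S. D\'epernet and E. Lefaucheux.
Execution-time opacity in (controllable) timed automata is hard.
arXiv:2610.15478, 2026.

\bibitem[ES06]{ES06}
F. Eisenbrand and G. Shmonin.
Carath\'eodory bounds for integer cones.
\emph{Operations Research Letters}, 34(5):564--568, 2006.

\bibitem[Gol77]{Gol77}
J. Goldstine.
A simplified proof of Parikh's theorem.
\emph{Discrete Mathematics}, 19:235--239, 1977.

\bibitem[HH16]{HH16}
C. Haase and P. Hofman.
Tightening the complexity of equivalence problems for commutative grammars.
In \emph{STACS}, 2016. arXiv:1506.07774.

\bibitem[HU79]{HU79}
J. E. Hopcroft and J. D. Ullman.
\emph{Introduction to Automata Theory, Languages, and Computation}.
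Addison-Wesley, 1979.

\bibitem[Huy85]{Huy85}
D. T. Huynh.
The complexity of equivalence problems for commutative grammars.
\emph{Information and Control}, 66:103--121, 1985.

\bibitem[KT10]{KT10}
E. Kopczy\'nski and A. W. To.
Parikh images of grammars: complexity and applications.
In \emph{LICS}, pages 80--89, 2010.

\bibitem[Par66]{Par66}
R. J. Parikh.
On context-free languages.
\emph{Journal of the ACM}, 13(4):570--581, 1966.

\bibitem[To10]{To10}
A. W. To.
Parikh images of regular languages: complexity and applications.
arXiv:1002.1464, 2010.

\end{thebibliography}
\end{document}
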